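# When does a well-fitting Bayesian Network give a nearly unbiased treatment effect? A sharp threshold in width and overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much bias can arise when propensity scores are estimated through a Bayesian Network (BN) that is almost, but not exactly, correct. The answer depends on one integer $w$, the width of the network at the treatment node. Suppose that the true propensity score lies in $[\delta,1-\delta]$ and that the network is within Kullback–Leibler divergence $\varepsilon$ of the true law. Uniformly in the number of covariates, the bias of the Hájek and Horvitz–Thompson estimators vanishes with $\varepsilon$ if and only if $w(1-2\delta)<1$. Its exact exponent is then $1/2$ for $w=1$ and $\min\{1/2,\,1-w(1-2\delta)\}$ for $w\ge2$. The largest possible moments of the fitted odds are computed explicitly. The width also decides when the two estimators are equivalent, and gives the exact worst-case loss of precision in a randomized trial.

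## 1 Introduction

Observational studies in medicine often record many categorical covariates, too many for stratification. Vicard et al. [1] proposed fitting a BN to the joint law of treatment and covariates, reading the propensity score (PS) off the network, and using it for inverse probability weighting. They observed that under misspecification the Horvitz–Thompson estimator can have unbounded bias, whereas the Hájek estimator cannot.

A network is selected because it fits the joint law well, and it is seldom exactly correct. It is therefore natural to ask whether a good fit, together with good overlap, guarantees a small bias. For a fixed graph it does, but the elementary bound grows exponentially with the number of children of the treatment. We look for a guarantee that does not depend on the size of the network.

The sensitivity of weighting to errors in the PS is well known [2], and Kalavasis et al. [3] quantify it when some true scores are extreme. Here no true score is extreme, and any large weight is produced by the network. Choo et al. [4] bound the bias of stratifying on an approximately sufficient set of covariates, which corresponds to a treatment node without children. In classification, it is known that naive Bayes counts dependent evidence repeatedly, and that arcs between features can reduce this effect [5, 6]. To our knowledge, none of this work gives sharp bounds for the weights of a general network.

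Our main argument uses Burkholder's method of special functions [7]. The extremal martingales adapt the staircase constructions of Faraco [8] and of Astala, Faraco and Székelyhidi [9], and the critical moment is a counterpart of Astala's exponent for quasiconformal maps (see [10]). Products of modified multiplicative increments have also been studied in harmonic analysis [11]. No result from these papers is assumed.

We have three objectives:

1. to characterize the networks for which the two estimators are equivalent;
2. to find the exact range of moments that the weights are guaranteed to have;
3. to find the exact exponent relating goodness of fit to bias.

Section 2 introduces the width. Section 3 treats finite samples and correctly specified scores. Section 4 contains the main results, on misspecification. Section 5 applies the theory to a learned network, and Section 6 concludes. Proofs are in the Appendix.

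## 2 Basic theory

### 2.1 Notation and assumptions

We observe $n$ independent copies of $(Y,T,X)$, where $T\in\{0,1\}$, $X=(X_1,\dots,X_L)$ and $Y=Y_{(T)}$. The assumptions are those of [1].

- **A1.** Each covariate has finitely many levels, including $0$ and $1$. The potential outcomes $Y_{(0)},Y_{(1)}$ are binary.
- **A2.** $T$ is independent of $(Y_{(0)},Y_{(1)})$ given $X$.
- **A3.** $p_k(x)=P(T=k\mid X=x)\in[\delta,1-\delta]$, where $0<\delta<1/2$.

Covariate patterns of probability zero are allowed. The laws in our lower bounds can be given full support by an arbitrarily small perturbation.

Put $\theta_k(x)=E[Y_{(k)}\mid X=x]$, $\theta_k=E[Y_{(k)}]$, $\Delta=\theta_1-\theta_0$ and $\pi_k=P(T=k)$. Conditioning on $T=k$ is denoted by $P_k$ and $E_k$, and the sample mean by $\mathbb P_n$. Set
$$\kappa=1-2\delta,\qquad b=\frac{1-\delta}{\delta},\qquad a=\frac1b .$$
For $S\subseteq\{1,\dots,L\}$, define the odds
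$$\rho_S(x)=\frac{P(T=0\mid X_S=x_S)}{P(T=1\mid X_S=x_S)} .$$
Write $r=\rho_\emptyset$, and $\rho=p_0/p_1$ for the odds given all covariates. Summing over the additional coordinates gives
$$E_1[\rho_{S'}\mid X_S]=\rho_S\quad(S\subseteq S'),\qquad a\le\rho_S\le b. \tag{1}$$
Given an estimated score $\hat p_k$, the two estimators are
$$\hat\theta_k^{HT}=\mathbb P_n\!\left[\frac{I_{(T=k)}Y}{\hat p_k(X)}\right],\qquad \hat\theta_k^{H}=\frac{\hat\theta_k^{HT}}{W_{k,n}},\qquad W_{k,n}=\mathbb P_n\!\left[\frac{I_{(T=k)}}{\hat p_k(X)}\right].$$
Statements about the treated arm also hold for the control arm, by symmetry.

### 2.2 Bayesian Networks: the width at the treatment

Let $G$ be a directed acyclic graph on $\{0,1,\dots,L\}$, with $X_0=T$. The maximum likelihood fit of $G$ converges to $P_G=\prod_lP(x_l\mid x_{pa(l)})$. Among laws that factorize over $G$, this one minimizes the divergence from the law $P$ of $(T,X)$. The minimum is
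$$D(P,G)=\mathrm{KL}(P\,\|\,P_G)=\sum_{l=0}^LH(X_l\mid X_{pa(l)})-H(T,X), \tag{2}$$
where $H$ denotes entropy. The score $\hat p_k$ of the fitted network converges to $p_k^*(x)=P_G(T=k\mid x)$. As in [1, Proposition 5], the estimators converge to
$$\theta_k^{HT}=E[\theta_k(X)\,p_k/p_k^*],\qquad \theta_k^H=\theta_k^{HT}\big/E[p_k/p_k^*].$$

For each child $j$ of $T$, put $A_j=pa(j)\setminus\{0\}$ and $F_j=A_j\cup\{j\}$. If $T$ has parents, also put $A_0=\emptyset$ and $F_0=pa(0)$. Let $J$ be the set of these indices. Tables that do not involve $T$ cancel in $\rho^*=p_0^*/p_1^*$, and Bayes' rule gives
$$\frac1{p_1^*}=1+\rho^*,\qquad \rho^*=r\prod_{j\in J}\frac{\rho_{F_j}}{\rho_{A_j}}. \tag{3}$$

Write $i\prec j$ when $F_i\subseteq A_j$. This is a strict partial order on $J$. It says that factor $j$ conditions on every covariate used by factor $i$.

**Definition.** The *width* $w(G)$ is the least positive number of chains of $\prec$ that cover $J$.

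For nonempty $J$, Dilworth's theorem [12] identifies this number with the largest size of a set of pairwise incomparable indices. For example:

- If $T$ has no children, the width is $1$. It is also $1$ for $T\to X_1\leftarrow X_2$.
- Naive Bayes has width $L$.
- If $T$ points to every node of two complete blocks with no arcs between them, the width is $2$, however large the blocks are.

Partition $J$ into $w$ chains, and let $M_i$ be the product of the factors in chain $i$. Then
$$\rho^*=rM_1\cdots M_w,\qquad E_1M_i=1. \tag{4}$$
To see the last identity, condition on $X_{A_j}$ for the top index $j$ of the chain. This fixes the lower factors, and the top factor has conditional mean one by (1). Then repeat down the chain.

## 3 Theoretical results

### 3.1 Equivalence of the two estimators

Call a sample *regular* if both arms are nonempty and every observed configuration of each $X_{F_j}$ occurs in both arms. This holds with probability tending to one.

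**Proposition 1.** *Let $w=w(G)$.*

*(a) If $w=1$, then $\hat\theta_k^{HT}=\hat\theta_k^H$ in every regular sample.*

*(b) In every regular sample, $\hat\theta_1^{HT}\le n^{w-1}$. There are a constant $c_G>0$ and arbitrarily large regular samples with $\hat\theta_1^{HT}\ge c_Gn^{w-1}$.*

When $w\ge2$, the difference persists even under correct specification. Define the imbalance of a function $f$ of the covariates by
$$B_n(f)=\mathbb P_n\big[(T/\hat p_1(X)-1)f(X)\big].$$

**Proposition 2.** *Let $w(G)\ge2$ and fix any $f\not\equiv0$. For Lebesgue-almost every choice of the conditional probability tables of $G$, $\sqrt nB_n(f)$ has a centered Normal limit with variance $v(f)>0$.*

Thus no prespecified function is balanced to first order, not even a constant. If $Y_{(1)}$ is independent of $(T,X)$, the asymptotic variance of $\hat\theta_1^{HT}$ exceeds that of $\hat\theta_1^H$ by $\theta_1^2v(1)$. The equality of limiting distributions stated in [1, Proposition 3] therefore holds for width one, and fails in general for every larger width.

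### 3.2 Randomized treatment

If treatment is completely randomized, (3) gives $p_k^*=p_k$ for every graph. Estimating the PS by logistic regression then cannot increase the asymptotic variance [13]. Estimating it through a network can.

**Proposition 3.** *Let $T$ be independent of $(X,Y_{(0)},Y_{(1)})$, the law of $X$ being arbitrary. Let $\sigma_G^2$ be the asymptotic variance of $\hat\theta_1^H-\hat\theta_0^H$, and $\sigma_U^2$ that of the unweighted difference of means. For every $G$, the supremum over such laws with $\sigma_U^2>0$ satisfies*
$$\sup\ \sigma_G^2/\sigma_U^2=\max\{1,\,w(G)-1\}^2 .$$

A network is therefore guaranteed to do no harm in a trial exactly when its width is at most two.

## 4 Treatment effects under misspecification of the network

### 4.1 Moments of the weights

For $s>1$, define
$$\varphi_s(z)=\begin{cases}\tfrac12z^{-s}\{(s+1)z-(s-1)\},&0<z\le1,\\[2pt] \tfrac12\{(s+1)-(s-1)z\},&z\ge1.\end{cases}$$
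If $s\kappa<1$, there is a unique $c>0$ with $\varphi_s(a/c)=\varphi_s(b/c)>0$ (Lemma 3). In that case put
$$V_s(r)=\frac{\varphi_s(r/c)}{\varphi_s(b/c)},\qquad a\le r\le b.$$

**Proposition 4.** *Fix an integer $w\ge1$, a number $q>0$ and $r\in(a,b)$. Take the supremum over all $L$, all graphs of width at most $w$, and all laws satisfying A1 and A3 with $\pi_0/\pi_1=r$. Then*
$$\sup E_1[(\rho^*)^q]=\begin{cases}r^q,&qw\le1,\\ r^qV_{qw}(r),&1<qw<1/\kappa,\\ \infty,&qw\ge1/\kappa.\end{cases}$$
*The supremum is unchanged if all covariates are binary.*

The true weights never exceed $1/\delta$. The limiting fitted weights have uniformly bounded moments only of orders below $1/\{w(1-2\delta)\}$.

For instance, take equal arms and $w=2$. When $\delta=1/3$, one finds $c=(1+3^{1/3})/2$, and the supremum of $\theta_1^{HT}$ is $(1+V_2(1))/2\approx1.297$. When $\delta=1/4$, it is infinite.

### 4.2 Goodness of fit and bias

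Fix $w$ and $\delta$, and define
$$\omega^{HT}(\varepsilon)=\sup|\theta_1^{HT}-\theta_0^{HT}-\Delta|,\qquad \omega^{H}(\varepsilon)=\sup|\theta_1^{H}-\theta_0^{H}-\Delta|.$$
The suprema range over all $L$, all graphs of width at most $w$, and all laws satisfying A1–A3 with $D(P,G)\le\varepsilon$.

**Proposition 5.** *Let $\omega$ denote either $\omega^{HT}$ or $\omega^H$.*

*(a) If $w=1$ or $w\kappa<1/2$, then $\omega(\varepsilon)\asymp\sqrt\varepsilon$ as $\varepsilon\to0$.*

*(b) If $w\ge2$ and $1/2\le w\kappa<1$, then $\omega(\varepsilon)=\varepsilon^{\,1-w\kappa+o(1)}$ as $\varepsilon\to0$.*

*(c) If $w\kappa\ge1$, then $\omega^{HT}(\varepsilon)=\infty$ and $\omega^H(\varepsilon)\ge1$ for every $\varepsilon>0$.*

*All the lower bounds hold under the sharp null hypothesis $Y_{(0)}=Y_{(1)}$. In (c), the covariates can be taken binary and $Y$ independent of $T$.*

For width two, the exponent is $1/2$ when $\delta>3/8$ and $4\delta-1$ when $1/4<\delta\le3/8$. At $\delta=1/4$ the guarantee disappears. The treatment can have no effect, the crude comparison can be unbiased, and the network can fit arbitrarily well, while the Hájek estimate of the effect converges to a number arbitrarily close to $1$. Normalizing the weights changes neither the threshold nor the exponent.

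## 5 Application

Structure learning can itself favor a large width. Let $Z,U_1,\dots,U_m$ be independent fair bits. Given these, let $T=Z$ with probability $1-\delta$. Put
$$X_{2i-1}=U_i,\qquad X_{2i}=U_i+Z\pmod2,\qquad Y_{(0)}=Y_{(1)}=Z.$$
Assumptions A1–A3 hold and $\Delta=0$. Select the network maximizing AIC or BIC among those with at most two parents per node.

Up to a constant, the normalized score converges to the sum of mutual informations $\sum_lI(X_l;X_{pa(l)})$. Any three or fewer nodes are independent, except for the triples $\{T,X_{2i-1},X_{2i}\}$. Such a triple contributes the same positive amount whichever member has the other two as parents. By acyclicity it contributes at most once, and all $m$ triples can contribute together. With probability tending to one, the selected network therefore uses all of them.

Its width is at least $m$, and (3) gives $\rho^*=\rho^m$: the confounder is counted $m$ times. The weighted odds of $Z=1$ are $b^{1-m}$ among the treated and $b^{m-1}$ among the controls. Hence
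$$\hat\theta_1^H-\hat\theta_0^H\ \xrightarrow{\,p\,}\ -\frac{b^{m-1}-1}{b^{m-1}+1}.$$
With six covariates and $\delta=0.3$, the crude difference converges to $0.40$ and the weighted difference to about $-0.69$.

## 6 Conclusions

The width can be read from the graph before any outcome is examined. Its consequences are as follows.

1. Width one is exactly the condition under which the Hájek and Horvitz–Thompson estimators always agree on regular samples.
2. Width at most two is exactly the condition under which Hájek weighting never loses asymptotic precision in a randomized trial.
3. A good fit guarantees a small bias, uniformly in the size of the network, exactly when $w(1-2\delta)<1$.

These are worst-case statements, with the graph held fixed as $n$ grows. The networks that approach the bounds in Proposition 5(b) and (c) have growing parent sets. This is unavoidable, since width $w$ and in-degree $d$ allow at most $wd$ factors in (3). We have not determined the subpolynomial factor in Proposition 5(b).

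## Appendix

**Lemma 1.** *Let $w=w(G)\ge2$, and let $\mathbf 1$ be the pattern of all ones. There are an upward closed family $\mathcal U$ of sets of covariates, with $\emptyset\notin\mathcal U$, and a set $\mathcal E$ of patterns, with $\mathbf 1\notin\mathcal E$, such that:*

*(i) exactly $w$ indices $j$ satisfy $F_j\in\mathcal U$ and $A_j\notin\mathcal U$;*

*(ii) some pattern in $\mathcal E$ agrees with $\mathbf 1$ on $S$ if and only if $S\notin\mathcal U$.*

*Proof.* Choose $w$ pairwise incomparable indices, and let $\mathcal U$ consist of the sets that contain $F_i$ for one of them. The chosen indices satisfy the condition in (i). Two indices satisfying it cannot have $i\prec j$, since then $A_j\supseteq F_i$ would belong to $\mathcal U$. So there are exactly $w$. For (ii), take the indicator vectors of the sets outside $\mathcal U$. ∎

**Proof of Proposition 1.** On a regular sample, (3) and (4) hold for the empirical law. With $n_k$ units in arm $k$,
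$$W_{1,n}=\frac{n_1}{n}+\frac{n_0}{n}\,\hat E_1[\hat M_1\cdots\hat M_w].$$
This equals $1$ if $w=1$. In general $\hat M_i\le n_1$ at treated units, because $\hat E_1\hat M_i=1$. Thus $\hat\theta_1^{HT}\le W_{1,n}\le n^{w-1}$.

For the lower bound take $Y\equiv1$, which settles $w=1$. If $w\ge2$, place one treated unit and $m$ controls at $\mathbf 1$, and $m$ units of each arm at each pattern in $\mathcal E$. Then $\hat\rho_S(\mathbf 1)=m$ for $S\in\mathcal U$, and $\hat\rho_S(\mathbf 1)\in[1,2]$ otherwise. By (3) and Lemma 1, the treated unit at $\mathbf 1$ has weight at least $2^{-|J|}m^w$, while $n=1+m(1+2|\mathcal E|)$. ∎

Define the operators
$$\Pi_kg=E_kg+\sum_{j\in J}\big(E_k[g\mid X_{F_j}]-E_k[g\mid X_{A_j}]\big).$$

**Lemma 2.** *If $p_1^*=p_1$, then $B_n(f)=\mathbb P_n\psi_f+O_p(n^{-1})$, where*
$$\psi_f=T\{\rho f-\Pi_1(\rho f)\}-(1-T)\{f-\Pi_0f\},\qquad E\psi_f=0.$$

*Proof.* Let $\hat\rho=\hat p_0/\hat p_1$. Since there are finitely many cells,
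$$B_n(f)=\mathbb P_n[(T\rho-(1-T))f]+\sum_xP(0,x)f(x)\log\frac{\hat\rho(x)}{\rho(x)}+O_p(n^{-1}).$$
Expanding the logarithms of the cell frequencies gives, for each $S$,
$$\sum_xP(0,x)f(x)\log\frac{\hat\rho_S(x)}{\rho_S(x)}=\mathbb P_n\big[(1-T)E_0(f\mid X_S)-TE_1(\rho f\mid X_S)\big]+O_p(n^{-1}).$$
Both bracketed functions have mean zero. Add these expansions with the signs prescribed by (3). ∎

**Proof of Proposition 2.** By Lemma 2, $v(f)=E\psi_f^2$. This is a rational function of the tables, so it suffices to show that it is not identically zero. Suppose it is. Then $\rho f=\Pi_1(\rho f)$ for all positive tables.

Give each child $l$ of $T$ the uniform table when $T=1$, and an arbitrary table $\nu_l$ when $T=0$. We obtain
$$f(x)\,u(x_{pa(0)})\prod_l\nu_l(x_l\mid x_{A_l})=g_0(x_{pa(0)})+\sum_lg_l(x_{F_l}),\qquad\sum_{x_l}g_l=0. \tag{5}$$
Here $l$ ranges over the children of $T$, and $u$ is any positive function. The functions on the right form a fixed linear space. By continuity, a representation (5) also exists when $u$ and the $\nu_l$ have zeros.

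Fix a topological order. Choose incomparable $i,j\in J$ with $j$ the later one, so that $j$ is a child of $T$. Choose $h\in F_i\setminus A_j$, and note that $h$ precedes $j$. Take $x^\circ$ with $f(x^\circ)\ne0$, and let $x'$ differ from $x^\circ$ only at $h$. Make the following choices:

- $u$ is the indicator of $x^\circ_{pa(0)}$;
- for $j$ and later children, $\nu_l$ is the point mass at $x_l^\circ$;
- for earlier children, $\nu_l$ is the point mass at $x_l^\circ$ if $x_{A_l}=x^\circ_{A_l}$, and at another level otherwise.

Sum (5) over the levels of the children later than $j$, which removes their terms $g_l$. Then take the difference between $x_j=x_j^\circ$ and another level of $x_j$. Only $g_j$ survives on the right, so the result depends only on $x_{A_j}$. On the left, the result is $f(x^\circ)$ at $x^\circ$. It is $0$ at $x'$, where factor $i$ vanishes. Since $x^\circ_{A_j}=x'_{A_j}$, this is a contradiction.

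For the remark after the proposition, use $\hat\theta_1^{HT}-\hat\theta_1^H=\hat\theta_1^HB_n(1)$. When $Y_{(1)}$ is independent of $(T,X)$, the influence function of $\hat\theta_1^H$ is $T(Y-\theta_1)/p_1$, which is uncorrelated with $\psi_1$. ∎

**Proof of Proposition 3.** Here $\rho$ is constant and $\Pi_0=\Pi_1=\Pi$. Therefore $\psi_f=(T-\pi_1)(f-\Pi f)/\pi_1$. Put $m_k=\theta_k(X)-\theta_k$, and note that
$$W_{1,n}(\hat\theta_1^H-\theta_1)=\mathbb P_n[T(Y-\theta_1(X))/\hat p_1]+\mathbb P_nm_1+B_n(m_1).$$
Treat the other arm in the same way. With $g=m_1/\pi_1+m_0/\pi_0$, the influence function of the difference is
$$\Big\{\frac{T(Y-\theta_1(X))}{\pi_1}-\frac{(1-T)(Y-\theta_0(X))}{\pi_0}+m_1-m_0\Big\}+(T-\pi_1)(g-\Pi g).$$
The two parts are uncorrelated. Let $\sigma_0^2$ be the variance of the first. The unweighted estimator corresponds to $J=\emptyset$, so
$$\sigma_G^2=\sigma_0^2+\pi_0\pi_1\|g-\Pi g\|_2^2,\qquad\sigma_U^2=\sigma_0^2+\pi_0\pi_1\|g\|_2^2.$$

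Each operator $E[\cdot\mid X_{F_j}]-E[\cdot\mid X_{A_j}]$ is an orthogonal projection, and those in one chain have orthogonal ranges. On centered functions, $\Pi$ is thus a sum of $w=w(G)$ orthogonal projections. Its spectrum lies in $[0,w]$, which gives the upper bound.

The ratio $1$ is attained when $g=0$. For $w\ge2$, give mass $\tau$ to $\mathbf 1$ and spread the rest evenly over $\mathcal E$. Let $Y_{(0)}=Y_{(1)}=f=I_{(X=\mathbf 1)}$, so that $\sigma_0^2=0$. By Lemma 1, $E[f\mid X_S]$ equals $f$ for $S\in\mathcal U$ and is $O(\tau)$ otherwise. Hence $f-\Pi f=(1-w)f+O(\tau)$. Since $\operatorname{Var}f=\tau(1-\tau)$, the ratio tends to $(w-1)^2$ as $\tau\to0$. ∎

**Lemma 3.** *Let $1<s<1/\kappa$. Then $c$ exists, is unique, and exceeds $a$. On $[a,b]$, the function $V=V_s$ is continuously differentiable, both $V(r)$ and $r^sV(r)$ are concave, and $V\ge1=V(a)=V(b)$. Moreover, $V(r)$ is affine for $r\ge c$, and $r^sV(r)$ is affine for $r\le c$.*

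*Proof.* The two branches of $\varphi=\varphi_s$ have the same value and slope at $1$. We have
$$\varphi''(z)=\tfrac12s(s^2-1)z^{-s-2}(z-1)\quad(z<1),\qquad (z^s\varphi)''=\tfrac12s(s^2-1)z^{s-2}(1-z)\quad(z>1).$$
On the complementary ranges, $\varphi$ and $z^s\varphi$ are affine. So both are concave.

Put $z_s=(s+1)/(s-1)$. The function $\varphi$ is positive exactly on $(1/z_s,z_s)$. It increases strictly up to $s/(s+1)$ and then decreases strictly. As $y$ rises from $0$ to $\max\varphi$, the ratio of the two solutions of $\varphi=y$ therefore decreases continuously and strictly from $z_s^2$ to $1$. It takes the value $b/a=b^2$ exactly once, because $b<z_s$ is equivalent to $s\kappa<1$. The smaller solution $a/c$ is less than $1$. Finally, $V\ge1$ follows from concavity and the endpoint values. ∎

The lower bounds use one family of graphs. In $G_{w,m}$, the treatment is a root, and the covariates $X_{i,t}$ form $w$ rows of length $m$, ordered by $t$ and then by $i$.

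- For even $t$, the parents of $X_{i,t}$ are $T$ and the earlier entries of row $i$.
- For odd $t$, its parents are all earlier covariates.

The children of $T$ in each row form a chain, so the width is at most $w$.

A *scheme* is a sequence of bits $Z=(Z_1,\dots,Z_m)$ with a law $P_1$, together with an adapted martingale $R_0=r,R_1,\dots,R_m$ with values in $[a,b]$. Put $M=\prod_{t\text{ even}}R_t/R_{t-1}$. Attach a treatment to the scheme by
$$P(1,z)=\frac{P_1(z)}{1+r},\qquad P(0,z)=R_m(z)\,P(1,z).$$
This law satisfies A3, and its odds given $Z_1,\dots,Z_t$ equal $R_t$.

**Lemma 4.** *If every row of $G_{w,m}$ equals $Z$, then $\rho^*=rM^w$ and $D(P,G_{w,m})\le wH(Z)$.*

*Proof.* Each row contributes $M$ to (3). In (2), the conditional entropies of each row sum to at most $H(Z)$, and $H(T)\le H(T,X)$. ∎

**Proof of Proposition 4.** Put $s=qw$.

*Upper bound.* By (4) and Hölder's inequality,
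$$E_1(\rho^*)^q\le r^q\prod_{i=1}^w(E_1M_i^s)^{1/w}.$$
For $s\le1$, Jensen's inequality gives the bound $r^q$, which is attained when $T$ is independent of $X$.

Let $1<s<1/\kappa$. A chain $j_1\prec j_2\prec\cdots$ gives nested sets
$$S_0=\emptyset,\quad S_1=A_{j_1},\quad S_2=F_{j_1},\quad S_3=A_{j_2},\ \dots \tag{6}$$
By (1), $R_t=\rho_{S_t}$ is a $P_1$-martingale in $[a,b]$. Let $M^{(t)}$ be the product of $R_u/R_{u-1}$ over even $u\le t$, and put $\Phi_t=(M^{(t)})^sV(R_t)$.

At an odd step, $\Phi_t$ is $V(R_t)$ times a positive quantity known at time $t-1$. At an even step, it is $R_t^sV(R_t)$ times such a quantity. By Lemma 3 and Jensen's inequality, $\Phi_t$ is a supermartingale. Since $V\ge1$, we get $E_1M_i^s\le V(r)$. This argument also covers $r=a$ and $r=b$.

*Lower bound.* By Lemma 4 it suffices to construct schemes with large $E_1M^s$. Each step below has two possible destinations, whose probabilities are fixed by the martingale property. The values $a$ and $b$ are absorbing, and an idle step writes the bit $0$.

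For $y\in(a,b)$ and small $\eta>0$, a *round at $y$* consists of an odd step from $y$ to $\{y-\eta,b\}$, followed by an even step from $y-\eta$ to $\{a,y\}$. The probability of returning to $y$ is
$$\gamma=\frac{b-y}{b-y+\eta}\cdot\frac{y-\eta-a}{y-a},$$
and a return multiplies $M$ by $y/(y-\eta)$. Let $\alpha$ and $\beta$ be the contributions of absorption and of return to $E_1M^s$ in one round. Then $\alpha=\eta\alpha'+O(\eta^2)$ and $\beta=1-\eta\beta'+O(\eta^2)$, where
$$\alpha'=\frac1{b-y}+\frac{(a/y)^s}{y-a},\qquad\beta'=\frac1{b-y}+\frac1{y-a}-\frac sy.$$
For $N$ rounds started at $y$,
$$E_1M^s\ge\alpha(1+\beta+\dots+\beta^{N-1}). \tag{7}$$

Suppose first that $1<s<1/\kappa$. If $c\ge b$, then $r^sV(r)$ is affine throughout, and one even step from $r$ to $\{a,b\}$ attains $V(r)$. If $c<b$, take $y=c$. The two affine pieces in Lemma 3 give
$$V'(c)=\frac{1-V(c)}{b-c},\qquad V'(c)+\frac scV(c)=\frac{V(c)-(a/c)^s}{c-a}.$$
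Eliminating $V'(c)$ yields $\beta'V(c)=\alpha'$, so $\beta'>0$. The right side of (7) therefore tends to $V(c)$ when $N\to\infty$ and then $\eta\to0$. To start from $r>c$, first make an odd step to $\{c,b\}$. To start from $r<c$, first make an even step to $\{a,c\}$. By the same affine pieces, the limiting value is $V(r)$.

Suppose now that $s\ge1/\kappa$, and take $y=1$. Then
$$\beta'=\frac{b+1}{b-1}-s=\frac1\kappa-s\le0,$$
so $\beta\ge1-C\eta^2$. With $N=\lceil\eta^{-2}\rceil$, (7) gives
$$E_1M^s\ge C'/\eta \tag{8}$$
for some $C'>0$. From any $r\in(a,b)$, an initial odd step reaches $1$ with positive probability. Hence the supremum is infinite. ∎

**Proof of Proposition 5.**

*Upper bounds.* Put $e_k=E|p_k/p_k^*-1|$. Clearly $|\theta_k^{HT}-\theta_k|\le e_k$. Also $|\theta_k^H-\theta_k|\le e_k$, because
$$\theta_k-\theta_k^H=E[(\theta_k(X)-\theta_k^H)(1-p_k/p_k^*)].$$
The chain rule for divergence and Pinsker's inequality give $E(p_1-p_1^*)^2\le\varepsilon/2$.

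Let $1<q\le2$ with $qw\kappa<1$. By Proposition 4, $E(p_1^*)^{-q}\le\delta^{-1}E_1(1+\rho^*)^q$ is bounded in terms of $q,w,\delta$. The conjugate exponent $q'$ is at least $2$, so Hölder's inequality gives
$$e_1\le C\,(E|p_1-p_1^*|^{q'})^{1/q'}\le C\varepsilon^{1-1/q}.$$
Take $q=2$ when $w\kappa<1/2$. For (b), let $q$ increase to $1/(w\kappa)$.

It remains to treat $w=1$. Extend (6) by a final odd step to the set of all covariates, and put $I_t=I(T;X_{S_t}\mid X_{S_{t-1}})$. We have
$$H(T,X)=H(X)+H(T)-\sum_tI_t,$$
$$\sum_{l\ge0}H(X_l\mid X_{pa(l)})=H(T)+\sum_{l\ge1}H(X_l\mid X_{pa(l)\setminus\{0\}})-\sum_{t\text{ even}}I_t.$$
The sum over $l\ge1$ is at least $H(X)$. By (2), $\sum_{t\text{ odd}}I_t\le\varepsilon$.

Define the law $Q$ of $X$ by $dQ=M_1\,dP_1$. It is a probability law by (4), and $dP_0/dQ=\prod_{t\text{ odd}}R_t/R_{t-1}$. Therefore
$$\mathrm{KL}(P_0\|Q)=\frac1r\sum_{t\text{ odd}}E_1\Big[R_t\log\frac{R_t}{R_{t-1}}\Big]\le\frac1r\sum_{t\text{ odd}}E_1\frac{(R_t-R_{t-1})^2}{R_{t-1}}\le C\sum_{t\text{ odd}}I_t.$$
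The last step uses A3 and Pinsker's inequality for $P(T=1\mid X_{S_t})=1/(1+R_t)$, and $C$ depends only on $\delta$. Pinsker's inequality once more gives $e_1=\pi_0\|Q-P_0\|_1=O(\sqrt\varepsilon)$.

*Lower bound in (a).* Take one fair binary covariate and no arcs. Let $p_1(1)=1/2+u$, $p_1(0)=1/2-u$ and $Y_{(0)}=Y_{(1)}=X$, with $u>0$ small. Both biases equal $2u$, and $D(P,G)\le4u^2$.

*Lower bound in (b).* We first build a law $P^\circ$ that factorizes exactly, and then add one rare pattern. Fix $\eta$, on which constants may depend. Take the scheme of $N$ rounds at $y=r=1$, with bits $Z_1,\dots,Z_{2N}$. Its return probability is $\gamma=1-\eta/\kappa+O(\eta^2)$.

Let $U$ be uniform on $\{1,\dots,w\}$ and independent of $(T,Z)$. Fill the rows of $G=G_{w,4N+1}$ as follows.

- At time $1$, every row records $U$.
- At time $2u$, the bit $Z_u$ is written in row $U$ if $u$ is even, and in row $U+1\pmod w$ if $u$ is odd. The other rows write $0$.
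- At time $2u+1$, every row records $Z_u$.

Before time $2u$, each row contains $U,Z_1,\dots,Z_{u-1}$. Entries at odd times after the first are functions of earlier covariates. The resulting law $P^\circ$ therefore factorizes over $G$.

Let $x^\dagger$ be the pattern in which each row $i$ shows what it would show if $U=i$ and absorption never occurred. Since $w\ge2$, the first entries disagree, and $P^\circ(x^\dagger)=0$. However, every initial segment $S$ of a single row satisfies
$$P^\circ(T=k,\,X_S=x_S^\dagger)\ge\gamma^N/(2w),\qquad k=0,1. \tag{9}$$
Under $P^\circ$, the factor in (3) for time $2u$ of any row, evaluated at $x^\dagger$, equals $(1-\eta)^{-1}$ for even $u$ and $1$ for odd $u$.

Put $\tau=\gamma^N/N$. Let $P$ be $(1-\tau)P^\circ$ plus mass $\tau/2$ at each of $(0,x^\dagger)$ and $(1,x^\dagger)$. Then A3 holds. By (9), each of the $O(N)$ factors at $x^\dagger$ changes by a factor $1+O(1/N)$. Hence
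$$\rho^*(x^\dagger)\asymp(1-\eta)^{-wN}.$$

To bound the divergence, mix each table of $P^\circ$ with the uniform table in proportions $1-\tau$ and $\tau$. There are $d=O(N)$ nodes, each with at most $w$ levels. The resulting law $Q$ factorizes over $G$ and satisfies $Q\ge(1-\tau)^dP^\circ$ and $Q\ge(\tau/w)^d$. Thus
$$D(P,G)\le\mathrm{KL}(P\|Q)\le-d\log(1-\tau)+\tau d\log(w/\tau)\le CN\gamma^N=:\varepsilon_N.$$

Take $Y_{(0)}=Y_{(1)}=I_{(X=x^\dagger)}$. Both control limits are $O(\tau)$. Both treated limits are of order $\tau(1-\eta)^{-wN}$, since the Hájek denominator is at least $1/2$ and is bounded above by Proposition 4. Now $\omega$ is monotone and $\varepsilon_{N+1}/\varepsilon_N\to\gamma$. It follows that
$$\limsup_{\varepsilon\to0}\frac{\log\omega(\varepsilon)}{\log\varepsilon}\le1-w\,\frac{\log(1-\eta)}{\log\gamma}.$$
As $\eta\to0$, the right side tends to $1-w\kappa$.

*Part (c).* Take $r=1$, $\tau=\sqrt\eta$ and $N=\lceil\eta^{-2}\rceil$. Let $Z_1$ be Bernoulli$(\tau)$ with $R_1=1$, and let the second step be idle. If $Z_1=1$, run $N$ rounds at $1$. Otherwise remain idle. Apply Lemma 4 with $Y_{(0)}=Y_{(1)}=Z_1$. This outcome is independent of $T$, because $R_1=R_0$.

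Given $Z_1=1$, the sequence $Z$ is determined by the number of steps until absorption, taken to be $2N+1$ if there is none. Each round absorbs with $P_1$-probability at least $\eta/b$. Since $P(z)\le bP_1(z)$, this number has conditional mean $O(1/\eta)$ under $P$. A positive integer variable with mean $\mu$ has entropy at most $1+\log\mu$. Hence
$$D(P,G)\le w\{H(Z_1)+\tau\,O(\log(1/\eta))\}\to0\qquad(\eta\to0).$$

On $\{Z_1=0\}$ we have $\rho^*=1$, and each arm has total limiting weight $1-\tau$. On $\{Z_1=1\}$ we have $M\ge a$, so the control weight is at most $\tau(1+b^w)/2\to0$. By (8) with $s=w$, the treated weight there is
$$\frac\tau2\big(1+E_1[M^w\mid Z_1=1]\big)\ge\frac{C'}{2\sqrt\eta}\to\infty.$$
Consequently $\theta_1^{HT}-\theta_0^{HT}\to\infty$ and $\theta_1^H-\theta_0^H\to1$, whereas $\Delta=0$. ∎
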